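# The Resolution Limit of Data-Dependent Partitions for Divergence Between Continuous Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A partition cut at the order statistics of $m$ samples from $Q$ only approximates the equiprobable partition of $Q$. We ask how large $D(P\,\|\,Q)$ can be while the counts of $n$ samples from $P$, in all such partitions jointly, remain indistinguishable from the case $P=Q$. When $\mathrm dP/\mathrm dQ$ is Hölder with exponent $s\le 1$ on the quantile scale, we determine this divergence up to constant factors for all $m\ge n$. With exact quantiles it would be $1/n$. With $m=n$ it is $n^{-5s/(2s+2)}$ for $s\le 1/4$, $n^{-4s/(4s+1)}$ for $1/4\le s\le 5/12$, and $n^{-7s/(4s+3)}$ for $s\ge 5/12$. The lower bounds hold even for a test that is told the pair $(P,Q)$ it must detect. When $Q$ is unknown, they extend to every procedure, whether or not it uses partitions.**

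***Index Terms*—Data-dependent partition, divergence, phase transition, Radon–Nikodym derivative, rank test, two-sample problem.**

## I. Introduction

Let $P\ll Q$ be atom-free distributions on the real line, and let $G$ be the distribution function of $Q$. We can write $\mathrm dP/\mathrm dQ=r\circ G$, where $r$ is a probability density on $[0,1]$, called the relative density. The divergence is then

$$D(P\,\|\,Q)=D(r)=\int_0^1 r(u)\log r(u)\,\mathrm du. \tag{1}$$

Wang, Kulkarni, and Verdú [1] estimate (1) by cutting the line at every $\ell$th order statistic of a sample from $Q$ and counting the samples from $P$ in each segment. They propose thresholding the estimate to decide whether $P=Q$, and refining the segments adaptively to reveal more detail. Their analysis rests on the convergence of the empirical partition to the true equiprobable one for a fixed number of segments.

In a finite sample, the cut points are displaced from the true quantiles by unknown amounts, and refinement does not undo the displacement. This suggests a question that we have not found in the literature: *how much divergence can a data-dependent partition hide?*

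Silva and Narayanan [2] gave consistency conditions for partition estimators. Stein and de Frutos [3] bounded the approximation error of rank histograms for Hölder relative densities. Holzmann and Meister [4] estimated divergence assuming smoothness of the density ratio only. These works analyze particular estimators and do not bound the information in the counts.

The counts are rank statistics, and the most powerful rank test against a given alternative goes back to Hoeffding [5]. Classical theory finds that ranks lose nothing asymptotically, either along a fixed contiguous direction [6] or against a fixed alternative [7]. Those results are not uniform over smoothness classes. Uniform rates are known for a different problem, in which the densities themselves are smooth and the alternative is unknown. There the squared separation rate is $n^{-4s/(4s+1)}$ [8], [9], and the difficulty comes from not knowing the alternative.

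In this paper, the alternative is known, and the only handicap is the randomness of the partition. We find the exact order of the largest undetectable divergence for every Hölder exponent $s\le 1$ and all sample sizes $m\ge n$. For $m=n$, the loss is polynomial in $n$ whenever $s<1$. For $s\le 5/12$, knowing the alternative no longer helps in the worst case. For $s\le 1/4$, a version of the Wald–Wolfowitz runs test [10], whose classical efficiency is zero [11], has the optimal rate.

Section II states the main theorem and reduces it to a Poisson model. Section III gives three tests that attain the limit. Section IV constructs undetectable pairs and completes the proof. Section V treats procedures that are not based on partitions.

## II. Resolution of Data-Dependent Partitions

### A. Main Result

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d. samples from $P$ and $Q$, with $n\le m$. Sort the pooled sample, and write $1$ for each $X$ and $0$ for each $Y$. The resulting word $W$ is equivalent to the counts in the finest partition cut by the $Y$'s. Any estimate computed from segment counts, with or without adaptive refinement, is a function of $W$.

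The law $\mathsf P_r$ of $W$ depends only on $r$, and $\mathsf P_1$ corresponds to $P=Q$. Fix $s\in(0,1]$, $L>0$, and $\delta\in(0,1)$. Let $\mathcal R$ be the set of probability densities on $[0,1]$ with $|r(u)-r(v)|\le L|u-v|^s$.

*Definition 1:* The resolution limit is

$$\Delta_{n,m}=\sup\{D(r):\ r\in\mathcal R,\ \|\mathsf P_r-\mathsf P_1\|_{\rm TV}\le\delta\}.$$

Here total variation takes values in $[0,1]$. The constraint says that the two error probabilities of every test based on $W$ sum to at least $1-\delta$.

*Theorem 1:* For all sufficiently large $n$ and all $m\ge n$,

$$\Delta_{n,m}\asymp\max\left\{\frac1n,\ \min\left\{(n^4m^3)^{-\frac{s}{4s+3}},\ n^{-\frac{4s}{4s+1}}\right\},\ (n^2m^3)^{-\frac{s}{2s+2}}\right\}, \tag{2}$$

with constants depending only on $s,L,\delta$. In particular,

$$\Delta_{n,n}\asymp\begin{cases}n^{-5s/(2s+2)},&0<s\le 1/4,\\ n^{-4s/(4s+1)},&1/4\le s\le 5/12,\\ n^{-7s/(4s+3)},&5/12\le s\le 1.\end{cases}$$

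It is convenient to express (2) through a number of segments. Let $T$ be the unique positive solution of

$$nT^{-2s}=\sqrt{\Lambda},\qquad \Lambda=\max\left\{1,\ \min\left\{\frac{T^3}{m^{3/2}},\,T\right\},\ \frac{T^4}{m^3}\right\}. \tag{3}$$

Solving each branch shows that the right side of (2) equals $T^{-2s}$. Also $T\ge n^{1/4}$.

Informally, $\Lambda$ counts the degrees of freedom created by the random cuts. Suppose there are $T$ segments of $\ell=m/T$ points each. A cut point is displaced by about $T/\sqrt m$ segments. The displacement drifts by one segment over every $\ell$ segments, so it changes about $T^2/m$ times. The product of these numbers is $T^3/m^{3/2}$. Once this exceeds $T$, one may as well treat all $T$ segment probabilities as unknown. For $m=n$, this happens at $s=5/12$.

If $Q$ were known, the limit would be of order $1/n$ for every $s$, because divergence and squared Hellinger distance are comparable on $\mathcal R$. By (3), $n\Delta_{n,m}$ is bounded exactly when $T=O(\sqrt m)$. This gives the following.

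*Corollary 1:* Data-dependent partitions attain the resolution $O(1/n)$ if and only if $m$ is at least of order $n^{1/s}$.

### B. Reduction to a Poisson Model

Below, $c$ and $C$ are positive constants that depend only on $s$ and $L$ and may change from line to line. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $m\ge n$ and $r$.

Put $\lambda=n/(n+m)$ and $a=\sqrt{n/m}$. Transforming the line by the distribution function of $\lambda P+(1-\lambda)Q$ leaves $W$ unchanged. It gives $P$ and $Q$ the densities $1+g$ and $1-a^2g$ on $[0,1]$, where

$$g(H(u))=\frac{(1-\lambda)(r(u)-1)}{H'(u)},\qquad H(u)=\int_0^u(\lambda r+1-\lambda).$$

For $r\in\mathcal R$ we have $0\le r\le 1+L$ and $1/2\le H'\le 1+L$. Hence

$$|g|\le C,\qquad |g(u)-g(v)|\le C|u-v|^s,\qquad \|g\|_2^2\asymp\|r-1\|_2^2\asymp D(r). \tag{4}$$

Conversely, every $g$ with $\int g=0$ and Hölder constant at most $c$ comes from some $r\in\mathcal R$. That $r$ takes the value $(1+g(u))/(1-a^2g(u))$ at the point $\int_0^u(1-a^2g)$.

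Extend $g$ by zero outside $[0,1]$, and let $N>0$. Let $S=(S_1<S_2<\cdots)$ be a unit-rate Poisson process on $(0,\infty)$, with $M$ points in $[0,N]$. Given $S$, draw independent labels $w_i\in\{0,1\}$ with

$$\Pr(w_i=1\mid S)=\lambda\,(1+g(S_i/N)).$$

Then $(w_1,\dots,w_M)$ is the word of two samples with independent Poisson sizes of means $\lambda N$ and $(1-\lambda)N$.

Deleting uniformly chosen ones and zeros from a word produces the word of smaller samples. Up to an error probability $o(1)$, it therefore suffices to construct tests for $N=(n+m)/2$ and to prove impossibility for $N=2(n+m)$.

Finally, let $\xi_i=(w_i-\lambda)/\sqrt{\lambda(1-\lambda)}$. Given $S$, these variables are independent, with

$$\mathrm E[\xi_i\mid S]=\mu_i:=a\,g(S_i/N),\qquad \mathrm E[\xi_i^2\mid S]\le C. \tag{5}$$

## III. Tests That Attain the Limit

In this section $N=(n+m)/2$, and $A,B\ge1$ are constants to be chosen.

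### A. Three Tests

Tests 1 and 2 are used when $T\le m/4$. Put $\ell=\lfloor m/T\rfloor\ge4$. Cut $\{1,\dots,M\}$ into consecutive *segments* of $\ell$ indices, the last absorbing the remainder. Group these into *frames* of $\ell$ consecutive segments, the last frame possibly having fewer. Let $i'$ and $i''$ be the first indices of the segment and the frame containing $i$.

Each test uses the orthogonal projection $\Pi$ onto a subspace $V\subset\mathbb R^M$, as in matched subspace detection [12]. It declares $P\ne Q$ when

$$\Gamma=\sum_{i\ne j}\Pi_{ij}\xi_i\xi_j>\sqrt{A\Lambda}.$$

*1) Test 1: Segment Counts:* Here $V$ consists of all vectors that are constant on segments. Thus $\Gamma$ is a centered chi-square statistic of the counts.

*2) Test 2: Shifted Templates:* Let $\bar g$ be the continuous extension of $g|_{[0,1]}$ that is constant on each side of $[0,1]$. For each frame and each integer $j$ with $|j|\le B\sqrt M/\ell$, take the vector with entries $\bar g\big((i'+j\ell)/(M+1)\big)$ for $i$ in that frame and zero elsewhere. Let $V$ be the span of these vectors.

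*3) Test 3: Runs:* When $T>m/4$, declare $P\ne Q$ if

$$\Gamma=\sum_{i<M}\xi_i\xi_{i+1}>\sqrt{Am}.$$

Only Test 2 uses knowledge of $r$.

### B. Error Analysis

*Proposition 1:* For every $\eta>0$ there are $A$ and $B$ such that the following holds for large $n$. If $r\in\mathcal R$ and $\|g\|_2^2\ge AT^{-2s}$, then one of the tests has both error probabilities at most $\eta$.

*Proof:* First let $T\le m/4$. Condition on $M$, which lies in $[m/4,2m]$ with probability $1-o(1)$. The space of Test 1 has dimension at most $4T$. That of Test 2 has dimension at most

$$\left(\frac{M}{\ell^2}+1\right)\left(\frac{2B\sqrt M}{\ell}+1\right)\le CB\max\{1,T^3m^{-3/2}\}.$$

Use Test 1 if $T\ge m^{3/4}$ and Test 2 otherwise, so that $\dim V\le CB\Lambda$.

Vectors in $V$ are constant on segments, so $\Pi_{ii}\le1/\ell\le1/4$. By (5),

$$\mathrm E[\Gamma\mid S]\ge\tfrac34\|\mu\|^2-\operatorname{dist}(\mu,V)^2,\qquad \operatorname{Var}(\Gamma\mid S)\le C(\dim V+\|\mu\|^2). \tag{6}$$

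The variance bound follows by splitting $\Gamma$ into parts that are linear and quadratic in $\xi-\mu$. If $P=Q$, then $\Gamma$ has mean zero, and the false alarm probability is at most $CB/A$.

Under the alternative, we approximate $\mu$ by a vector $v$. The $U_i=S_i/N$ are uniform order statistics. Put $e_i=(M+1)U_i-i$. The beta law of their differences gives $\mathrm E(e_i-e_j)^2\le|i-j|$.

For Test 1, take $v_i=ag(U_{i'})$. Then $v\in V$, and

$$(M+1)(U_i-U_{i'})=(i-i')+(e_i-e_{i'}).$$

For Test 2, take $v_i=a\bar g\big((i'+j\ell)/(M+1)\big)$, where $j$ is $e_{i''}/\ell$ rounded toward zero. Then

$$(M+1)U_i-(i'+j\ell)=(i-i')+(e_i-e_{i''})+(e_{i''}-j\ell).$$

In this case $v\in V$ whenever $\max_i|e_i|\le B\sqrt M$. By tightness of the Kolmogorov–Smirnov statistic, we can fix $B$ so that this has probability at least $1-\eta/2$.

Since $i-i'\le2\ell$ and $i-i''\le2\ell^2$, both displayed differences have second moment at most $C\ell^2$. The Hölder condition and Jensen's inequality give

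$$\mathrm E\|\mu-v\|^2\le Ca^2M(\ell/M)^{2s}\le CnT^{-2s}=C\sqrt\Lambda .$$

Next, $\|\mu\|^2$ is a sum of $M$ bounded nonnegative i.i.d. terms. Its mean is $E_0=a^2M\|g\|_2^2\ge A\sqrt\Lambda/4$, and its variance is at most $CE_0$. With probability at least $1-\eta/2-C/A$, therefore,

$$\tfrac23E_0\le\|\mu\|^2\le2E_0,\qquad \operatorname{dist}(\mu,V)^2\le E_0/4.$$

On this event, (6) gives conditional mean at least $E_0/4$ and conditional variance at most $CBE_0^2/A$. For large $A$ the threshold is below $E_0/8$, and Chebyshev's inequality finishes this case.

Now let $T>m/4$. By (3), $m\ge n\ge T^{2s+2}m^{-3/2}$, which forces $s\le1/2$ when $n$ is large. Let $g_T$ be the moving average of $g$ over windows of length $1/T$. Allowing for the jumps of $g$ at $0$ and $1$,

$$\|g-g_T\|_2^2\le C(T^{-2s}+T^{-1})\le CT^{-2s}.$$

Thus $\|g_T\|_2\ge\|g\|_2/2$ for large $A$.

Pairs of consecutive points $u<v$ of the process $S/N$ have intensity $N^2e^{-N(v-u)}$. By Plancherel's theorem,

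$$\mathrm E\Gamma=a^2N^2\iint_{u<v}g(u)g(v)e^{-N(v-u)}\,\mathrm du\,\mathrm dv=a^2N\int|\hat g(\omega)|^2\frac{N^2}{N^2+\omega^2}\frac{\mathrm d\omega}{2\pi}.$$

Since $N<4T$,

$$\frac{N^2}{N^2+\omega^2}\ge\frac{N^2}{20T^2}\min\{1,4T^2/\omega^2\}.$$

Also $|\hat g_T|^2\le|\hat g|^2\min\{1,4T^2/\omega^2\}$. Hence

$$\mathrm E\Gamma\ge c\,n\|g\|_2^2\,m^2/T^2\ge cA\sqrt\Lambda\,m^2/T^2\ge cA\sqrt m.$$

Given $S$, nonadjacent summands of $\Gamma$ are independent, so $\operatorname{Var}(\Gamma\mid S)\le CM$. Adding one point to $S\cap[0,N]$ changes $\mathrm E[\Gamma\mid S]$ by at most $C$. The Poisson Poincaré inequality [13, Theorem 18.7] bounds the variance of a functional by the integral, over the added point, of its expected squared change. Therefore $\operatorname{Var}\Gamma\le Cm$ under both hypotheses. Since $\mathrm E\Gamma=0$ when $P=Q$, both error probabilities are at most $C/A$. □

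## IV. Divergence That Cannot Be Detected

In this section $N=2(n+m)$. We bound total variation by a second moment involving two independent copies of $S$, as is done for the detection of a hidden path in [14]. The first lemma removes the information carried by the word length.

*Lemma 1:* Suppose that $g$ vanishes outside $[0,\kappa]$, with $\kappa\le1/2$. Let $S'$ be an independent copy of $S$, and define

$$\chi^2=\mathrm E\prod_{i=1}^{2N}\big(1+a^2g(S_i/N)\,g(S_i'/N)\big)-1 .$$

The total variation distance between the laws of $(w_1,\dots,w_M)$ under $g$ and under $0$ is at most $\sqrt{\chi^2}+C\sqrt\kappa+1/N$.

*Proof:* Write $M=M_1+M_2$, where $M_1$ counts the points in $[0,\kappa N]$. The labels after the first $M_1$ are i.i.d. regardless of position. Hence $M_2$ is independent of the pair formed by $M_1$ and the infinite label sequence.

Shifting $M_2$ by one changes its law by at most $C/\sqrt N$ in total variation. Replacing $M_1$ by an independent copy in the sum $M_1+M_2$ thus changes the law of the word by at most $C\sqrt\kappa$. The length is then Poisson with mean $N$ and independent of the labels, as it is when $g=0$. It exceeds $2N$ with probability at most $1/N$.

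Given $S$, the likelihood ratio of the first $2N$ labels is $\prod_i(1+\mu_i\xi_i)$. Averaging over $S$, squaring, and taking the null expectation shows that their chi-square divergence is $\chi^2$. □

We now choose $g$ at random. Fix a nonzero smooth function $\Psi$ supported in $[0,1]$ such that $\psi=\Psi''$ satisfies $|\psi|\le1$. Let $\theta,\kappa>0$ be small constants. Put $\ell=m/T$, which need not be an integer, and $J=\lfloor\kappa N/\ell\rfloor-1$. Define

$$h(x)=\sum_{k=0}^{J-1}\sigma_k\,\psi(x/\ell-k-\tau_k),\qquad g(u)=\theta T^{-s}h(Nu). \tag{7}$$

The $\sigma_k$ are uniform signs and the $\tau_k$ are uniform on $[0,1]$, all independent.

Random signs are Ingster's device [8]. In his argument, the two copies in the second moment have independent signs. Here they must share the same $h$, because the test knows the alternative.

The $k$th summand of $h$ is supported in $I_k=[k\ell,(k+2)\ell]$. Thus $|h|\le2$ and $|h'|\le C/\ell$. The function $g$ is supported in $[0,\kappa]$, has integral zero, and has Hölder constant at most $C\theta$. For small $\theta$ it comes from a member of $\mathcal R$. Moreover,

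$$1+\chi^2=\mathrm E\prod_{i=1}^{2N}\big(1+t\,h(S_i)h(S_i')\big),\qquad t=a^2\theta^2T^{-2s}=\frac{\theta^2\sqrt\Lambda}{m}. \tag{8}$$

Since $t\le\theta^2$, all factors are positive for small $\theta$. Below, $\mathrm E_h$ denotes expectation over $h$ alone, and $C$ does not depend on $\theta$ or $\kappa$.

### A. Oscillations Longer Than a Spacing

Suppose that $\sqrt m\le T\le m$. Then $1\le\ell\le\sqrt m$ and $\Lambda=\min\{T^3m^{-3/2},T\}$, so

$$t^2m\ell\le\theta^4,\qquad t^2\sqrt m\,\ell^3\le\theta^4,\qquad t\ell^2\le\theta^2. \tag{9}$$

Let $Z_0=0$ and $Z_i=S_i-S_i'$. This is a random walk whose steps have density $e^{-|z|}/2$. Put

$$R(z)=\int\psi(\tau)\,\psi(\tau+z/\ell)\,\mathrm d\tau .$$

The exponent $7s/(4s+3)$ comes from the next lemma, which exploits the fact that $R$ has integral zero. Its proof combines a martingale decomposition from the Poisson equation with Khas'minskii's expansion [15].

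*Lemma 2:* Under (9), for small $\theta$ and every stopping time $\nu\le2N$ of the sequence $(S_i,S_i')$,

$$\mathrm E\exp\Big(4t\sum_{i=1}^{\nu}R(Z_i)\Big)\le1+C\theta^2.$$

*Proof:* The function $R$ is even, is supported in $[-\ell,\ell]$, and satisfies $\int R=0$, $|R|\le1$, and $|R'|\le C/\ell$. Consequently

$$f(z)=\int_{-\infty}^z(z-y)R(y)\,\mathrm dy$$

is also supported in $[-\ell,\ell]$, with $f''=R$ and $|f|\le C\ell^2$. The function $\tilde f=f-R$ has Lipschitz constant at most $C\ell$.

A step $\zeta$ has characteristic function $(1+\omega^2)^{-1}$, so $\mathrm E\tilde f(z+\zeta)=f(z)$. Thus $d_i=f(Z_{i-1})-\tilde f(Z_i)$ are martingale differences, and

$$\sum_{i=1}^\nu R(Z_i)=f(Z_\nu)-f(0)+\sum_{i=1}^\nu d_i. \tag{10}$$

Given $Z_{i-1}=z$, we have $8td_i=\Xi-\mathrm E\,\Xi$, where $\Xi=8t(\tilde f(z)-\tilde f(z+\zeta))$. This variable satisfies

$$|\Xi|\le Ct\ell\,|\zeta|\,1\{|\zeta|\ge|z|-\ell\}.$$

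Take $\theta$ small enough that the coefficient $Ct\ell$ is at most $1/4$. Then

$$\log\mathrm Ee^{\Xi-\mathrm E\Xi}\le\mathrm E\big[\Xi^2e^{|\Xi|}\big]\le q(z):=Ct^2\ell^2e^{-(|z|-\ell)_+/2}.$$

Hence $\exp\big(8t\sum_{i\le j}d_i-\sum_{i<j}q(Z_i)\big)$ is a supermartingale. Optional stopping and the Cauchy–Schwarz inequality give

$$\mathrm E\exp\Big(4t\sum_{i\le\nu}d_i\Big)\le\Big(\mathrm E\exp\sum_{i=0}^{2N}q(Z_i)\Big)^{1/2}. \tag{11}$$

For $j\ge1$, the density of $Z_j$ is at most $\frac1{2\pi}\int(1+\omega^2)^{-j}\mathrm d\omega\le j^{-1/2}$. Therefore

$$\gamma:=\sup_z\sum_{j=0}^{2N}\mathrm E\,q(z+Z_j)\le Ct^2\ell^2(1+\ell\sqrt m)\le C\theta^4.$$

Use $e^q\le1+2q$, expand the product, and apply the Markov property at the successive indices of each term. This bounds the expectation on the right of (11) by $\sum_{k\ge0}(2\gamma)^k\le1+C\theta^4$. The boundary terms in (10) contribute a factor of at most $e^{Ct\ell^2}\le e^{C\theta^2}$. □

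*Lemma 3:* If $\sqrt m\le T\le m$ and $\theta$ is small, then $\mathrm E_h\chi^2\le C\theta^2$.

*Proof:* By (8), $1+\chi^2\le\mathrm Ee^\Phi$, where $\Phi=t\sum_{i\le2N}h(S_i)h(S_i')$. Let $b_k$ be the total number of points of $S$ and $S'$ in $I_k$. It is Poisson with mean $4\ell$.

Fix $S$ and $S'$. Changing $(\sigma_k,\tau_k)$ changes $\Phi$ by at most $8tb_k$. A centered variable bounded in absolute value by $x$ has exponential moment at most $\cosh x$. Applying this to the increments of the Doob martingale of $\Phi$ gives

$$\mathrm E_he^\Phi\le e^{\mathrm E_h\Phi}\prod_{k=0}^{J-1}\cosh(8tb_k). \tag{12}$$

The covariance of $h$ is

$$\mathrm E_h\,h(x)h(y)=\int_0^J\psi(x/\ell-\tau)\,\psi(y/\ell-\tau)\,\mathrm d\tau.$$

It is bounded by $1$, equals $R(x-y)$ for $\ell\le x\le J\ell$, and vanishes for $x\ge(J+1)\ell$. Let $\nu$ be the smaller of $2N$ and the first $i$ with $S_i>J\ell$. Then

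$$\mathrm E_h\Phi\le t\sum_{i=1}^\nu R(Z_i)+2t(b_0+b_{J-1}+1). \tag{13}$$

Thus (12) is bounded by a product of four factors: the exponentials of the two terms in (13), and the products over even and over odd $k$. By Hölder's inequality, it suffices to show that each has fourth moment at most $1+C\theta^2$.

For the first factor, this is Lemma 2. For the second, the Poisson moment generating function gives the bound $e^{Ct\ell}\le e^{C\theta^2}$. For the last two, the $b_k$ of one parity are independent, and

$$\mathrm E\cosh^4(8tb_k)\le\mathrm E\cosh(32tb_k)\le1+Ct^2\,\mathrm E\big[b_k^2e^{32tb_k}\big]\le1+Ct^2\ell^2.$$

Each product therefore has fourth moment at most $e^{CJt^2\ell^2}\le e^{Ct^2m\ell}\le e^{C\theta^4}$. □

### B. Oscillations Shorter Than a Spacing

*Lemma 4:* If $T>m$ and $\theta$ is small, then $\chi^2\le C\theta^2$ for every realization of $h$.

*Proof:* Here $\ell<1$ and $\Lambda=T^4/m^3$, so $t^2\ell^4=\theta^4/m$. Define

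$$\mathcal Kf(x)=\int_0^\infty f(x+y)e^{-y}\,\mathrm dy,\qquad h_j=\mathcal K^jh.$$

Integration by parts gives $\mathcal K(f')=(\mathcal K-I)f$. By (7), $h=F''$ with $|F|\le C\ell^2$ and $|F'|\le C\ell$. Hence

$$h_1=(\mathcal K-I)F-F',\qquad h_j=\mathcal K^{j-2}(\mathcal K-I)^2F\quad(j\ge2).$$

For $i\ge1$, the gamma densities of orders $i+1$ and $i$ have ratio $y/i$. By Cauchy–Schwarz, their $L^1$ distance is at most $i^{-1/2}$. Thus $\mathcal K^i(\mathcal K-I)$ has norm at most $2(i+1)^{-1/2}$ on bounded functions, for all $i\ge0$. Applying this twice gives $|h_j|\le C\ell^2/j$ for $j\ge2$.

For $j=1$ we have $|h_1|\le C\ell$, and

$$hh_1=h\,(\mathcal K-I)F-\tfrac12\big((F')^2\big)'.$$

Using $\mathcal K(f')=(\mathcal K-I)f$ on the last term, we conclude that

$$|\mathcal K(hh_j)|\le C\ell^2/j\qquad\text{for all }j\ge1. \tag{14}$$

Let $\phi(x,y)=1+t\sum_{j\ge1}h_j(x)h_j(y)$, so that $|\phi-1|\le Ct\ell^2\le C\theta^2$. Let $x_+$ and $y_+$ be obtained by adding independent unit exponential variables to $x$ and $y$. The terms linear in $t$ reproduce $\phi$, and (14) gives

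$$\begin{aligned}\mathrm E\big[(1+t\,h(x_+)h(y_+))\,\phi(x_+,y_+)\big]&=\phi(x,y)+t^2\sum_{j\ge1}\mathcal K(hh_j)(x)\,\mathcal K(hh_j)(y)\\&\le(1+C\theta^4/m)\,\phi(x,y).\end{aligned}$$

Iterating $2N\le8m$ times in (8) yields

$$1+\chi^2\le\frac{\sup\phi}{\inf\phi}\,(1+C\theta^4/m)^{8m}\le1+C\theta^2.\qquad\square$$

The main theorem now follows.

*Proof of Theorem 1:* Apply Proposition 1 with $\eta=(1-\delta)/3$. By (4) and the Poisson reduction, $\|\mathsf P_r-\mathsf P_1\|_{\rm TV}>\delta$ whenever $n$ is large and $D(r)\ge CAT^{-2s}$. This is the upper bound.

For the lower bound, suppose first that $T<\sqrt m$, so that $T^{-2s}=1/n$. Take $r(u)=1+\theta n^{-1/2}\cos2\pi u$. Then $D(r)\asymp\theta^2/n$. Pinsker's inequality, applied to the raw samples, gives $\|\mathsf P_r-\mathsf P_1\|_{\rm TV}\le C\theta\le\delta$ for small $\theta$.

If $T\ge\sqrt m$, use (7). The variable $\|h\|_2^2$ has mean $J\ell\|\psi\|_2^2$. It never exceeds twice its mean, because at most two summands overlap at any point. It is therefore at least half its mean with probability at least $1/3$.

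By Lemmas 3 and 4 and Markov's inequality, $\chi^2\le C\theta^2$ with probability at least $3/4$. Fix a realization with both properties. For large $n$ we have $J\ell\ge\kappa N/2$, so (4) and Lemma 1 give

$$D(r)\ge c\kappa\theta^2T^{-2s},\qquad \|\mathsf P_r-\mathsf P_1\|_{\rm TV}\le C\theta+C\sqrt\kappa+o(1).$$

Choosing $\theta$ and $\kappa$ small in terms of $s,L,\delta$ completes the proof. □

## V. Procedures Without Partitions

Kernel and nearest-neighbor estimators use the sample values as well as their order. When $Q$ is unknown, this does not improve the resolution. The reduction is the Ramsey argument used for comparison algorithms in [16], and we include it for completeness.

Write $\mathrm E_{r,Q}$ for expectation when the reference distribution is $Q$ and the relative density is $r$.

*Theorem 2:* For every $r\in\mathcal R$ and all $n,m$,

$$\sup_\varphi\,\inf_Q\,\big(\mathrm E_{r,Q}\varphi-\mathrm E_{1,Q}\varphi\big)=\|\mathsf P_r-\mathsf P_1\|_{\rm TV}.$$

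The supremum is over measurable tests $\varphi:\mathbb R^{n+m}\to[0,1]$, and the infimum is over absolutely continuous $Q$.

*Proof:* The best test based on $W$ attains the right side for every $Q$.

Conversely, fix $\varphi$ and $\eta>0$. We may take $\varphi$ symmetric within each sample. Given positive integers $j_1<\dots<j_{n+m}$ and a word $w$, place an independent uniform point in each $[j_i,j_i+1)$ and label it $w_i$. Let $\varphi(j,w)$ be the resulting mean of $\varphi$.

Color the set $\{j_1,\dots,j_{n+m}\}$ by the vector $(\lfloor\varphi(j,w)/\eta\rfloor)_w$. There are finitely many colors. By Ramsey's theorem, there is an infinite set of integers all of whose $(n+m)$-element subsets have the same color. On this set, $\varphi(j,w)$ is within $\eta$ of a test $\varphi^*(w)$.

Let $Q$ be uniform on $k$ intervals $[j,j+1)$ with $j$ in this set. Then $P$ is within $Lk^{-s}$ in total variation of a distribution that is uniform inside each interval. The probability that two sample points share an interval tends to zero as $k\to\infty$. For large $k$, the means of $\varphi$ and $\varphi^*(W)$ thus differ by at most $2\eta$ under either hypothesis. Hence

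$$\mathrm E_{r,Q}\varphi-\mathrm E_{1,Q}\varphi\le\|\mathsf P_r-\mathsf P_1\|_{\rm TV}+4\eta.\qquad\square$$

Apply Theorem 2 to the test $1\{\hat D>D(r)/2\}$, where $\hat D$ is any divergence estimator and $r$ is the relative density from the lower bound of Theorem 1. For some $Q$, the estimator errs by at least $D(r)/2\asymp\Delta_{n,m}$ with probability at least $(1-\delta)/3$, under either $(P,Q)$ or $(Q,Q)$. This holds even if it is told that the relative density is either $r$ or $1$.

In conclusion, (2) gives the order of the divergence that can be lost by learning the reference quantiles from data, and segment counts lose no more than any other method. For equal sample sizes, the limit is attained by runs when $s\le1/4$, by a chi-square statistic of the counts when $1/4<s\le5/12$, and by shifted templates when $s>5/12$. We have not determined the sharp constants or treated multivariate partitions.
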